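\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\textnormal{d}}
\newcommand{\sub}{\Pi_{\le}}

\title[Strassen's Theorem Without Randomization]{Monge Maps, Antichains, and Strassen's Theorem Without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60A10, 28A35, 49Q22, 60E15}
\keywords{equivalence relations, eventual domination, Monge problem, stochastic domination, Strassen's theorem}

\begin{document}

\begin{abstract}
The couplings provided by Strassen's theorem and its relatives generally use external randomness. Addressing a question of Jaffe and Raban, we study when they can be replaced by maps. For a Borel preorder on a Polish space, we show that the Monge and Kantorovich values agree for all targets, possibly carrying an auxiliary mark, if and only if the source charges no Borel set within which every point has countably many predecessors. For a closed partial order on an uncountable space the marks are unnecessary, and the condition says that antichains are null.

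We also characterize the sources for which every coupling to a marked target can be replaced by a map with no loss. For eventual domination, these include all Ising Gibbs measures on infinite graphs of bounded degree, and all supercritical branching random walks in which individuals may be childless, conditioned on survival. For Borel equivalence relations with countable classes and unmarked targets, the only obstruction is an invariant measure. The proofs rest on a derandomization theorem for arbitrary bounded Borel costs, valid for couplings whose conditional laws given the target are nonatomic.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A \textit{coupling} of Borel probability measures $\mu,\nu$ on a Polish space $S$ can be read as a procedure for converting a sample $X$ of $\mu$ into a sample $Y$ of $\nu$. In general it has the form $Y=F(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. The procedure needs no external randomness when $Y=T(X)$ for a Borel map $T$ with $T_\#\mu=\nu$, and then $T$ is called a \textit{Monge map}.

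The general existence theorems of coupling theory supply procedures of the first kind. For instance, Strassen's theorem \cite{Strassen} says that, for a closed partial order $\le$, the following are equivalent:
\begin{itemize}
\item[(i)] Every increasing Borel set $A$ satisfies $\mu(A)\le\nu(A)$.
\item[(ii)] Some coupling of $\mu$ and $\nu$ satisfies $X\le Y$ almost surely.
\end{itemize}
There are parallel results for eventual equality \cite{Goldstein}, for group actions \cite{ThorissonGroups}, and for other equivalence relations \cite{Jaffe}. All are instances of Thorisson's working hypothesis \cite{Thorisson} that distributional relations have coupling counterparts. Recently, Jaffe and Raban \cite{JR} showed that every $F_\sigma$ preorder $R$ satisfies
\begin{equation}\label{eq:JR}
\max_{A\in R^*}(\mu(A)-\nu(A))=\inf_{\pi\in\Pi(\mu,\nu)}(1-\pi(R)).
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings, and $R^*$ consists of the Borel sets $A$ such that $x\in A$ and $(x,y)\in R$ imply $y\in A$. Their main example is \textit{eventual domination} of sequences, where $x\preceq y$ means $x_n\le y_n$ for all but finitely many $n$. They pose the problem of understanding Monge solutions in this setting, which is the subject of this paper.

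Such questions have mostly been answered one model at a time, and the answers vary. Holroyd and Peres \cite{HP} showed that an extra head can be found without randomization among i.i.d.\ coins on $\mathbb Z^d$ exactly when the probability of heads is the reciprocal of an integer. Last and Thorisson \cite{LT} and Khezeli and Mellick \cite{KM} constructed non-randomized allocations from diffuse stationary random measures on $\mathbb R^d$, using an auxiliary point process; this can fail when there are invariant directions. There are also deterministic thinnings and thickenings of Poisson processes \cite{HLS,GP}, deterministic germ couplings of Brownian motions with drift \cite{HJ}, and related results on selections of random sets \cite{Artstein}.

\subsection{Problem Statement}

For a bounded Borel cost $c$, the Kantorovich and Monge values are
\[
K_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\diff\pi,\qquad
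M_c(\mu,\nu):=\inf_{T_\#\mu=\nu}\int c(x,Tx)\diff\mu(x),
\]
where $\inf\varnothing=\infty$. Clearly $K_c\le M_c$. We write $K_R$ and $M_R$ when $c=1-\ind_R$. Given the relation $R$, we ask two questions about the source $\mu$:
\begin{itemize}
\item When is $M_R(\mu,\nu)=K_R(\mu,\nu)$ for every target $\nu$?
\item When is every coupling matched or beaten by a Monge map?
\end{itemize}
For continuous costs, Ambrosio \cite{Ambrosio} and Pratelli \cite{Pratelli} proved that the two values agree whenever $\mu$ is nonatomic. This fails for zero-one costs. Indeed, let $R$ be the diagonal of $[0,1]$, let $\lambda$ be Lebesgue measure on $[0,1]$, and put $\nu=\frac12(\lambda+\delta_0)$. Then $K_R(\lambda,\nu)=\frac12$, while $M_R(\lambda,\nu)=1$.

What is needed is a notion of atom adapted to $R$. Call a Borel set $A\subseteq S$ \textit{$R$-thin} if $\{x\in A:(x,y)\in R\}$ is countable for every $y\in A$. Call a measure \textit{$R$-diffuse} if it vanishes on all $R$-thin sets. Singletons are thin, so an $R$-diffuse measure is nonatomic, and for $R=S\times S$ the two notions coincide. We also call a finite measure on a product $X\times Y$ \textit{diffuse} if the conditional law of $x$ given $y$ is nonatomic for almost every $y$.

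Finally, we allow the target to carry information that the relation ignores. Put $\hat S:=S\times[0,1]$, and call an element of $\Prob(\hat S)$ a \textit{marked target}, where $\Prob$ denotes the Borel probability measures. Relations, costs, and subsets of $S$ are extended by disregarding the mark. Ordinary targets are those with mark zero. For eventual domination over an uncountable Polish alphabet, marks add no generality, since they can be encoded in the first coordinate.

\subsection{Main Results}

Our first theorem answers the first question. An \textit{antichain} is a set containing no two distinct related points.

\begin{theorem}\label{thm:value}
Let $R$ be a Borel preorder on a Polish space $S$, and let $\mu\in\Prob(S)$. The following are equivalent:
\begin{itemize}
\item[(i)] The measure $\mu$ is $R$-diffuse.
\item[(ii)] We have $M_R(\mu,\nu)=K_R(\mu,\nu)$ for all $\nu\in\Prob(\hat S)$.
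\end{itemize}
If $R$ is a closed partial order and $S$ is uncountable, they are also equivalent to each of the following:
\begin{itemize}
\item[(iii)] The measure $\mu$ vanishes on every Borel antichain.
\item[(iv)] We have $M_R(\mu,\nu)=K_R(\mu,\nu)$ for all $\nu\in\Prob(S)$.
\end{itemize}
\end{theorem}

Thus, for $R$-diffuse $\mu$, the infimum in \eqref{eq:JR} may be restricted to Monge maps. For example, this applies to every absolutely continuous measure on $\mathbb R^d$ with the coordinatewise order, since antichains are Lebesgue null by Fubini's theorem. Even for a closed partial order, the Monge infimum need not be attained (Example~\ref{ex:fair}). The next theorem answers the second question.

\begin{theorem}\label{thm:exact}
Let $R$ be a Borel preorder on a Polish space $S$, and let $\mu\in\Prob(S)$. The following are equivalent:
\begin{itemize}
\item[(i)] Some diffuse $\pi\in\Pi(\mu,\mu)$ satisfies $\pi(R)=1$.
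\item[(ii)] There is a Borel map $\Phi:S\to\hat S$ with $\Phi_\#\mu=\mu\otimes\lambda$ and $(x,\Phi x)\in R$ for $\mu$-almost all $x$.
\item[(iii)] For all $\nu\in\Prob(\hat S)$ and $\pi\in\Pi(\mu,\nu)$, there is a Borel map $T$ with $T_\#\mu=\nu$ and $\mu\{x:(x,Tx)\in R\}\ge\pi(R)$.
\end{itemize}
Moreover, they hold if $R$ contains a closed preorder $R_0$ with the following property:
\begin{itemize}
\item[$(*)$] Every Borel set of positive $\mu$-measure contains distinct points $x,y$ with $(x,y)\in R_0$ and $(y,x)\in R$.
\end{itemize}
\end{theorem}

For eventual domination we take $R_0$ to be pointwise domination. Then $(*)$ asks only that every set of positive measure contain two comparable sequences which differ in finitely many places. We verify this for standard models in Section~\ref{sec:examples}.

For an equivalence relation $E$ we can say more. Here a Borel set is thin when it meets each class in a countable set, so thin sets are closed under countable unions. We say that $\mu$ \textit{has a semifinite part} if some thin set $A$ carries a nonzero finite measure $m\ll\mu$ which is invariant, meaning that $m(\theta B)=m(B)$ for every Borel $B\subseteq A$ and every Borel injection $\theta:B\to A$ with graph in $E$. When classes are countable, having no semifinite part is the type III condition of ergodic theory.

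\begin{theorem}\label{thm:equiv}
Let $E$ be a Borel equivalence relation on a Polish space $S$, and let $\mu\in\Prob(S)$.
\begin{itemize}
\item[(a)] If $\mu$ is $E$-diffuse, then every $\nu\in\Prob(\hat S)$ satisfies
\begin{equation}\label{eq:strong}
\max_{A\in E^*}(\mu(A)-\nu(A))=\min_{T_\#\mu=\nu}\mu\{x:(x,Tx)\notin E\}.
\end{equation}
If also $\nu\in\Prob(S)$ is $E$-diffuse and agrees with $\mu$ on $E^*$, then some minimizer is an isomorphism modulo null sets.
\item[(b)] If $S$ is uncountable and all classes are countable, then \eqref{eq:strong} holds for every $\nu\in\Prob(S)$ if and only if $\mu$ has no semifinite part.
\item[(c)] Suppose that $\mu$ has no semifinite part. Let $\nu\in\Prob(S)$, and let $A_0$ be a thin set of maximal $(\mu+\nu)$-measure. There is a Borel map $T$ with $T_\#\mu=\nu$ and $(x,Tx)\in E$ almost surely if and only if
\[
\mu(A)=\nu(A)\quad\text{and}\quad\mu(A\cap A_0)\le\nu(A\cap A_0)\qquad\text{for all }A\in E^*.
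\]
\end{itemize}
\end{theorem}

Part (a) is an abstract counterpart of the allocation theorems of \cite{LT,KM}, and it requires neither a group nor a cross-section. The integrality condition of \cite{HP} is an instance of the semifinite obstruction in (b).

The positive parts of these theorems are proved in Section~\ref{sec:positive} and the negative parts in Section~\ref{sec:negative}. Along the way we obtain the following result in optimal transport, in which the cost has no regularity beyond measurability.

\begin{theorem}\label{thm:cost}
\begin{itemize}
\item[(a)] Let $X,Y$ be Polish spaces, let $c:X\times Y\to\mathbb R$ be bounded and Borel, and let $\pi\in\Pi(\mu,\nu)$ be diffuse. Then $M_c(\mu,\nu)\le\int c\diff\pi$.
\item[(b)] Let $S$ be Polish, and let $c:S\times S\to[0,\infty)$ be bounded and Borel, with $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$. Then $M_c(\mu,\nu)=K_c(\mu,\nu)$ for all $\nu\in\Prob(\hat S)$ if and only if $\mu$ is $\{c<\eps\}$-diffuse for every $\eps>0$.
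\end{itemize}
\end{theorem}

For nonatomic $\mu$, the diffuse couplings are weakly dense in $\Pi(\mu,\nu)$, so (a) contains the Ambrosio--Pratelli theorem for bounded continuous costs. The closest precedents for (a) that we know are Sudakov's decomposition of couplings $\pi\ll\mu\otimes\nu$ into isomorphisms \cite{Sudakov}, the purification theorem of Dvoretzky, Wald, and Wolfowitz for finitely many actions \cite{DWW}, and the selection theorems of Graf and Mauldin \cite{GM}, which do not prescribe the image measure. In (a), both marginals are prescribed and $\pi$ may be singular.

Two questions remain open. We give no criterion for an individual pair $(\mu,\nu)$ when $\mu$ has a semifinite part; this includes the atomic case left open in \cite{KM}. Also, our maps are merely Borel, and it would be interesting to know when they can be made finitary or adapted.

\section{Examples of Derandomization}\label{sec:examples}

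In this section we check $(*)$ in the three settings considered in \cite{JR}. In each of them it follows that, for any target $\nu$, a coupling satisfying the domination almost surely can be replaced by a Monge map doing the same.

\begin{example}[branching random walks]
Consider a branching random walk started from one individual on a countable set, with an arbitrary transition kernel and a supercritical offspring law $(p_k)$ satisfying $p_0>0$. Let $Z_n$ be the counting measure of generation $n$, and order counting measures sitewise. Let $\mu_0$ be the law of $Z=(Z_n)$, and let $\mu$ be $\mu_0$ conditioned on survival.

Fix $k\ge1$ with $p_k>0$, and a Borel set $A$ of surviving paths with $\mu_0(A)>0$. Obtain $Z'$ from $Z$ by independently resampling the descendants of the first individual of generation $n$, if there is one. Then $Z'$ has law $\mu_0$ and agrees with $Z$ up to time $n$. Let $\Omega_n$ be the event that this individual is childless in $Z$ and has exactly $k$ children, all childless, in $Z'$. Given $Z_0,\dots,Z_n$ with $Z_n\ne0$, this event has probability $q:=p_0^{k+1}p_k$.

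By martingale convergence, both $\ind_A(Z)$ and $\ind_A(Z')$ are within $o(1)$ in $L^1$ of $\mathbb P(Z\in A\mid Z_0,\dots,Z_n)$. Therefore
\[
\mathbb P(\Omega_n,\ Z\in A,\ Z'\in A)\to q\mu_0(A)>0 .
\]
On $\Omega_n$ we have $Z\le Z'$ pointwise, and the two paths differ exactly at time $n+1$. This proves $(*)$.
\end{example}

\begin{example}[Ising model]\label{ex:Ising}
Let $\mu$ be any Ising Gibbs measure on $\{0,1\}^V$, where $V$ is the vertex set of a countably infinite graph of bounded degree. The inverse temperature and the external field may be any finite constants. Given all other spins, each spin takes either value with probability at least some $\delta>0$.

Let $X$ have law $\mu$, and obtain $X^v$ by resampling the spin at $v$ from its conditional law. For a Borel set $A$, approximation by cylinder sets gives $\mathbb P(X\in A,X^v\notin A)\to0$ as $v\to\infty$. So, with probability at least $\delta\mu(A)-o(1)$, both configurations lie in $A$ and differ exactly at $v$. Two such configurations are comparable, which proves $(*)$. It also shows that antichains for the pointwise order are null.
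\end{example}

\begin{example}[diffusions]
On $C([0,\infty);\mathbb R)$, let $x\preceq y$ mean that $x_t\le y_t$ for all small $t>0$. Suppose that under $\mu$ the conditional law of the path given its restriction to $[0,1]$ is almost surely nonatomic, as it is for Brownian motion with any drift. Then $(*)$ holds, with $R_0$ the relation of agreement on $[0,1]$.

Such a $\mu$ is also diffuse for the relation of agreement near time zero. By Theorem~\ref{thm:equiv}(a), any two such laws which agree on the germ $\sigma$-algebra are related by an almost everywhere bijection that leaves an initial segment of each path unchanged.
\end{example}

\section{Proof of the Positive Parts}\label{sec:positive}

After some preliminaries, we show that diffuse couplings can be derandomized up to a small error (Subsection~\ref{sub:purify}) and that they exist when thin sets are null (Subsection~\ref{sub:exist}). These facts give equality of the values (Subsection~\ref{sub:values}). An exhaustion argument then removes the error (Subsections~\ref{sub:exact} and~\ref{sub:equiv}).

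\subsection{Preliminaries}

Spaces are Polish, and measures are finite and Borel unless stated otherwise. We write $|\sigma|$ for total mass and $\|\cdot\|$ for the total variation norm. The set $\sub(\alpha,\beta)$ of \textit{subcouplings} consists of the measures on $X\times Y$ whose marginals are at most $\alpha$ and $\beta$. A \textit{partial transport from $\alpha$ to $\beta$ along} $G\subseteq X\times Y$ is a Borel map $T:D\to Y$ with graph in $G$ and $T_\#(\alpha|_D)\le\beta$. Its \textit{mass} is $\alpha(D)$. We use freely that a nonatomic measure can be pushed forward to any measure of the same mass.

An \textit{antigraph} is a set $\{(f(y),y):y\in Y\}$ with $f:Y\to X$ Borel. By the Lusin--Novikov theorem \cite[Theorem~18.10]{Kechris}, a Borel set with countable sections over all $y$ is covered by countably many antigraphs. Applying this to the atoms of the conditional laws, we see that $\sigma$ is diffuse if and only if it vanishes on every antigraph. Hence diffuseness passes to sums and to absolutely continuous measures. A diffuse measure has a nonatomic first marginal, and it vanishes on Borel sets with countable sections over all $y$.

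We record three further observations.
\begin{itemize}
\item[(P1)] If the second marginal of $\sigma$ is at most the first marginal of $\pi$, let $\sigma*\pi$ be the law of $(x,z)$ under $\sigma(\mathrm dx,\mathrm dy)\pi(\mathrm dz\mid y)$. It has mass $|\sigma|$. It is diffuse if $\sigma$ is, because mixtures of nonatomic measures are nonatomic.
\item[(P2)] If $\beta$ is a measure on $\hat S$, a subcoupling of $\alpha$ and the $S$-marginal of $\beta$ lifts to an element of $\sub(\alpha,\beta)$. Indeed, one draws the mark from its conditional law under $\beta$.
\item[(P3)] If $(T,U)_\#\mu=\nu\otimes\lambda$ and $g$ is Borel, then the law of $(x,g(Tx))$ under $\mu$ is diffuse. Indeed, $x=f(g(Tx))$ forces $U(x)=U(f(g(Tx)))$, which has probability zero by independence.
\end{itemize}

We need one result from duality theory, due to Kellerer \cite{Kellerer}; see also \cite{HS}. It is usually stated for couplings of probability measures, and the form below follows by normalizing.

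\begin{lemma}\label{lem:Kellerer}
If a Borel set $G\subseteq X\times Y$ is null for every element of $\sub(\alpha,\beta)$, then $G\cap(X_0\times Y_0)=\varnothing$ for some Borel sets with $\alpha(X\setminus X_0)=\beta(Y\setminus Y_0)=0$.
\end{lemma}

\subsection{Derandomization of diffuse couplings}\label{sub:purify}

The idea is to fix the binary digits of $y$ one at a time as functions of $x$. Each function is chosen at random on a fine partition, and diffuseness provides a law of large numbers which keeps the law of $y$ nearly unchanged.

\begin{lemma}\label{lem:purify}
Let $\sigma\in\sub(\alpha,\beta)$ be diffuse and concentrated on a Borel set $G$. Then there are partial transports from $\alpha$ to $\beta$ along $G$ of mass at least $|\sigma|-\eps$, for every $\eps>0$.
\end{lemma}

\begin{proof}
\textit{Step 1.} Suppose first that the marginals of $\sigma$ are exactly $\alpha$ and $\beta$, and fix $\delta>0$. We construct a Borel map $T:D\to Y$ with graph in $G$ such that
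\begin{equation}\label{eq:step1}
\|T_\#(\alpha|_D)-\beta\|\le3\delta .
\end{equation}
Regard $X$ and $Y$ as Borel subsets of $\{0,1\}^{\N}$. Choose a compact $K\subseteq G$ with $\sigma(G\setminus K)\le\delta$, and let $\sigma_0:=\sigma|_K$, with marginals $\alpha_0,\beta_0$. For $n\ge1$ we will find a Borel function $\xi_n$ and a measure $\sigma_n\ll\sigma_{n-1}$ with marginals $\alpha_0,\beta_n$ such that
\[
y_n=\xi_n(x)\quad\sigma_n\text{-almost everywhere},\qquad\|\beta_n-\beta_{n-1}\|\le2^{-n}\delta .
\]

Given $\sigma_{n-1}$, let $p(x):=\sigma_{n-1}(y_n=1\mid x)$. Put
\[
g(x,y):=\frac{y_n}{p(x)}-\frac{1-y_n}{1-p(x)}
\]
if $0<p(x)<1$, and $g(x,y):=0$ otherwise. Then $g\in L^1(\sigma_{n-1})$. Let $\xi$ be a $\{0,1\}$-valued Borel function that equals $p$ wherever $p\in\{0,1\}$. Multiplying $\sigma_{n-1}$ by $1+(\xi-p)g$ keeps the first marginal, and it conditions the law of $y$ given $x$ on the event $y_n=\xi(x)$. It changes the second marginal in total variation by
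\[
\Delta(\xi):=\int\left|\int(\xi(x)-p(x))\,g(x,y)\,\sigma_{n-1}(\mathrm dx\mid y)\right|\beta_{n-1}(\mathrm dy).
\]

Let $Q$ range over the cylinders of length $k$. Take independent variables $U_Q$, uniform on $(0,1)$, and put $\xi(x):=\ind\{U_Q<p(x)\}$ for $x\in Q$. Write $g=g'+g''$ with $|g'|\le L$. For fixed $y$, the integrals of $(\xi-p)g'$ over the different $Q$ are independent, centered, and bounded by $L\sigma_{n-1}(Q\mid y)$. Consequently
\[
\mathbb E\,\Delta(\xi)\le\|g''\|_{L^1(\sigma_{n-1})}+L\int\Big(\sum_Q\sigma_{n-1}(Q\mid y)^2\Big)^{1/2}\beta_{n-1}(\mathrm dy).
\]
The first term can be made arbitrarily small by taking $L$ large. The second then tends to zero as $k\to\infty$, because $\sigma_{n-1}$ is diffuse. So some realization $\xi_n$ has $\Delta(\xi_n)\le2^{-n}\delta$, and this defines $\sigma_n$.

Put $Tx:=(\xi_n(x))_{n\ge1}$ and $D:=\{x:(x,Tx)\in K\}$. For $\alpha_0$-almost every $x$ and every $n$, the section of $K$ over $x$ contains a point agreeing with $Tx$ in the first $n$ digits. Since $K$ is closed, $\alpha_0$ is concentrated on $D$. The measures $T_\#\alpha_0$ and $\beta_n$ agree on cylinders of length $n$, so $\|T_\#\alpha_0-\beta_0\|\le\delta$. Finally, $\|\alpha|_D-\alpha_0\|\le\delta$ and $\|\beta-\beta_0\|\le\delta$, which gives \eqref{eq:step1}.

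\textit{Step 2.} In general, let $\alpha',\beta'$ be the marginals of $\sigma$, and let $0<\eps<1$. Since $\alpha'$ is nonatomic, we may delete the atoms of $\alpha$. Adjoin a point $\partial$ to $Y$. The measure
\[
(1-\eps)\sigma+\big(\alpha-(1-\eps)\alpha'\big)\otimes\delta_\partial
\]
is diffuse, has first marginal $\alpha$, and is concentrated on $G\cup(X\times\{\partial\})$. Apply Step 1 to it with $3\delta=\eps^2$. The restriction $\gamma$ of the resulting image measure to $Y$ satisfies $\|\gamma-(1-\eps)\beta'\|\le\eps^2$.

Choose a Borel set $B\subseteq Y$ with $\gamma\ge\beta'$ on $B$ and $\gamma\le\beta'$ on $Y\setminus B$. Then $\gamma(B)\le(1-\eps)\gamma(B)+\eps^2$, so $\gamma(B)\le\eps$. The restriction of $T$ to $T^{-1}(Y\setminus B)$ is therefore a partial transport along $G$ of mass at least $(1-\eps)|\sigma|-\eps^2-\eps$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

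\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
We may assume $0\le c\le1$. The function $j:=\lceil c/\eps\rceil$ takes finitely many values, so the law of $(x,(y,j(x,y)))$ under $\pi$ is diffuse. Apply Lemma~\ref{lem:purify} to this law and its marginals, with $G=\{(x,(y,i)):i=j(x,y)\}$. We obtain $T:D\to Y$ such that $\mu(D)\ge1-\eps$ and the law of $(Tx,j(x,Tx))$ under $\mu|_D$ is at most the law of $(y,j)$ under $\pi$. Hence $T_\#(\mu|_D)\le\nu$ and
\[
\int_Dc(x,Tx)\diff\mu\le\eps\int j\diff\pi\le\int c\diff\pi+\eps .
\]
Since $\mu$ is nonatomic, $T$ extends to a Monge map, at an additional cost of at most $\eps$.
\end{proof}

\subsection{Existence of diffuse couplings}\label{sub:exist}

The next lemma turns uncountability of sections into a diffuse measure with controlled marginals. It is in the spirit of Mokobodzki's work on sets with countable sections \cite{Mokobodzki}. The Cantor scheme in its proof is the usual one for finding perfect cliques in $G_\delta$ graphs; see \cite{Kubis}.

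\begin{lemma}\label{lem:thick}
Suppose that a Borel set $G\subseteq X\times Y$ carries no nonzero diffuse element of $\sub(\alpha,\beta)$. Then there are conull Borel sets $X_0,Y_0$ such that $\{x\in X_0:(x,y)\in G\}$ is countable for every $y\in Y_0$.
\end{lemma}

\begin{proof}
Assume that there are no such sets, and let $F$ be a countable union of antigraphs. By Lemma~\ref{lem:Kellerer}, $G\setminus F$ carries a nonzero subcoupling. This is not diffuse, so it charges the antigraph of some $f$. Restrict it to this antigraph, and then to a set where the density of the second marginal is bounded below. We obtain a Borel set $B\subseteq Y$ and an integer $n\ge1$ such that $(f(y),y)\in G\setminus F$ for $y\in B$, and
\begin{equation}\label{eq:piece}
\beta(B)\ge1/n,\qquad f_\#(\beta|_B)\le n\alpha .
\end{equation}
By recursion on the countable ordinals, we get uncountably many pairs $(f,B)$ whose sets $\{(f(y),y):y\in B\}$ are pairwise disjoint subsets of $G$. Uncountably many of them share the same $n$, which we now fix.

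Give $G$ a finer Polish topology with the same Borel sets \cite[Theorem~13.1]{Kechris}, and adjoin an isolated point $\partial$. The Borel maps $Y\to G\cup\{\partial\}$, modulo $\beta$-null sets, form a Polish space under convergence in measure. Let $H$ consist of the maps $u$ which equal $(f(y),y)$ on $B$ and $\partial$ off $B$, for some $(f,B)$ satisfying \eqref{eq:piece}. Write $\sigma_u:=u_\#(\beta|_B)$, and put
\[
\kappa(u,v):=\beta\{y:u(y)=v(y)\ne\partial\}.
\]
Passing to almost everywhere convergent subsequences shows that $u\mapsto\sigma_u$ is weakly continuous, that $H$ is closed, and that $\kappa$ is upper semicontinuous.

We have found an uncountable $Z\subseteq H$ on whose distinct pairs $\kappa$ vanishes. After discarding countably many points, $Z$ has no isolated points. We can therefore choose inductively open sets $V_s\subseteq H$, for $s\in\{0,1\}^k$ and $k\ge1$, with the following properties. Each $V_s$ meets $Z$, has diameter at most $2^{-k}$ in a complete metric, and contains the closures of $V_{s0}$ and $V_{s1}$. Also, $\kappa<2^{-k}$ on $V_s\times V_{s'}$ for distinct $s,s'\in\{0,1\}^k$. These sets define a continuous map $t\mapsto u_t$ from $\{0,1\}^{\N}$ to $H$, with $\kappa(u_t,u_{t'})=0$ whenever $t\ne t'$.

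Let $\sigma:=n^{-1}\int\sigma_{u_t}\diff t$, where $\mathrm dt$ is the coin-tossing measure. By \eqref{eq:piece}, this is a nonzero subcoupling concentrated on $G$. For any Borel $f$, the sets $\{y:u_t(y)=(f(y),y)\}$ are pairwise disjoint up to null sets, so all but countably many are null. Thus $\sigma$ vanishes on every antigraph, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:local}
Let $G\subseteq S\times S$ be Borel. A measure $\mu$ is $G$-diffuse if and only if, for every nonzero $\alpha\le\mu$, the set $G$ carries a nonzero diffuse element of $\sub(\alpha,\alpha)$.
\end{lemma}

\begin{proof}
If the condition fails for $\alpha$, then Lemma~\ref{lem:thick} gives a thin set $X_0\cap Y_0$ of positive measure. Conversely, if $A$ is thin, then every diffuse measure vanishes on $G\cap(A\times A)$. So the condition fails for $\alpha=\mu|_A$ whenever $\mu(A)>0$.
\end{proof}

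For closed preorders, it is enough to test antichains.

\begin{lemma}\label{lem:closed}
Let $A$ be compact with $\mu(A)>0$, and let $G$ be a closed preorder on $A$ whose Borel antichains are $\mu$-null. Then $A$ is not $G$-thin.
\end{lemma}

\begin{proof}
Suppose that each closed set $P_y:=\{x\in A:(x,y)\in G\}$ is countable. By the Lusin--Novikov theorem, $P_y=\{f_i(y):i\ge1\}$ for Borel maps $f_i:A\to A$. Put $\gamma:=\sum_i2^{-i}(f_i)_\#(\mu|_A)$. By the Lebesgue decomposition, there is a Borel set $B\subseteq A$ with $\mu(A\setminus B)=0$ and $\gamma|_B\ll\mu$.

Let $Z$ be the Borel set of those $y\in B$ that are isolated in $P_y\cap B$. It is a countable union of Borel antichains: first fix a lower bound for the isolation radius, and then cut into pieces of smaller diameter. Hence $\mu(Z)=0$, and so $\gamma(Z)=0$. It follows that some $y\in B$ has $P_y\cap Z=\varnothing$.

Each $x\in P_y\cap B$ is now a limit of other points of $P_x\cap B$, and $P_x\subseteq P_y$ by transitivity. So $P_y\cap B$ is nonempty and has no isolated points. Its closure is an uncountable subset of $P_y$, a contradiction.
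\end{proof}

\subsection{Equality of the values}\label{sub:values}

We now prove the sufficiency in Theorem~\ref{thm:cost}(b). Fix $\eps>0$ and suppose that $\mu$ is diffuse for $G:=\{c<\eps\}$. Consider the diffuse measures $\sigma$ on $G$ whose marginals are absolutely continuous with respect to $\mu$. Their pairs of marginal densities form a convex cone in $L^1(\mu)\times L^1(\mu)$.

We claim that $(1,1)$ lies in the closure of this cone. If not, the Hahn--Banach theorem gives bounded Borel functions $\phi,\psi$ with
\[
\int(\phi+\psi)\diff\mu>0,\qquad\int(\phi(x)+\psi(y))\diff\sigma\le0\quad\text{for all such }\sigma .
\]
By the first inequality, there are rationals $a,b$ with $a+b>0$ such that $A:=\{\phi>a,\ \psi>b\}$ has positive measure. Lemma~\ref{lem:local}, applied to $\mu|_A$, then contradicts the second.

So choose such a measure whose densities satisfy $\|f-1\|_1+\|g-1\|_1\le\eps$, and divide it by $\max(f(x),1)\max(g(y),1)$. This removes mass at most $\eps$. It leaves a diffuse $\sigma\in\sub(\mu,\mu)$ on $G$ with $|\sigma|\ge1-2\eps$.

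For any $\pi\in\Pi(\mu,\nu)$, the measure $\sigma*\pi$ is a diffuse subcoupling of $\mu$ and $\nu$. By the triangle inequality, its cost is at most $\eps+\int c\diff\pi$. Complete it to a coupling by adding the normalized product of the unused parts of the marginals. The result is still diffuse, since $\mu$ is nonatomic. Theorem~\ref{thm:cost}(a) gives
\[
M_c(\mu,\nu)\le\int c\diff\pi+\eps+2\eps\sup c,
\]
and hence $M_c(\mu,\nu)=K_c(\mu,\nu)$.

Taking $c=1-\ind_R$ proves that (i) implies (ii) in Theorem~\ref{thm:value}, and (ii) trivially implies (iv). When $R$ is closed, (iii) implies (i) by Lemma~\ref{lem:closed}, since a thin set of positive measure contains a compact one.

\subsection{Existence of Monge solutions}\label{sub:exact}

The \textit{remainders} of a partial transport $T:D\to Y$ from $\alpha$ to $\beta$ along $G$ are
\[
\alpha_T:=\alpha|_{X\setminus D},\qquad\beta_T:=\beta-T_\#(\alpha|_D).
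\]
Call $T$ \textit{maximal} if every partial transport from $\alpha_T$ to $\beta_T$ along $G$ has mass zero. Maximal partial transports exist by the usual exhaustion. Namely, one repeatedly adds a piece having at least half the supremum of the available masses; these suprema are summable, and so they tend to zero.

\begin{lemma}\label{lem:maximal}
Let $G$ be a transitive Borel relation on $S$, let $\alpha$ be $G$-diffuse, and let $\beta$ be a measure on $\hat S$. If $T$ is a maximal partial transport from $\alpha$ to $\beta$ along $G$, then $G$ carries no nonzero element of $\sub(\alpha_T,\beta_T)$.
\end{lemma}

\begin{proof}
Suppose that $\pi$ is such an element, with first marginal $\alpha'$. Lemma~\ref{lem:local} gives a nonzero diffuse $\sigma\in\sub(\alpha',\alpha')$ on $G$. Then $\sigma*\pi$ is a nonzero diffuse element of $\sub(\alpha_T,\beta_T)$, and it is concentrated on $G$ by transitivity. Lemma~\ref{lem:purify} now contradicts maximality.
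\end{proof}

\begin{lemma}\label{lem:separate}
If a Borel equivalence relation $E$ carries no nonzero element of $\sub(\alpha,\beta)$, then some $C\in E^*$ satisfies $\alpha(S\setminus C)=\beta(C)=0$.
\end{lemma}

\begin{proof}
The sets $X_0,Y_0$ from Lemma~\ref{lem:Kellerer} have disjoint analytic saturations. Disjoint invariant analytic sets are separated by an invariant Borel set \cite[Exercise~14.14]{Kechris}.
\end{proof}

By (P2), the same conclusion holds when $\beta$ is marked. Next, for a Borel function $\tau:S\to[0,1]$, write $R_\tau:=\{(x,y)\in R:\tau(x)=\tau(y)\}$.

\begin{lemma}\label{lem:absorb}
Statement \textnormal{(ii)} of Theorem~\ref{thm:exact} holds if some $\tau$ has the following properties:
\begin{itemize}
\item[(a)] The measure $\mu$ is $R_\tau$-diffuse.
\item[(b)] If $\alpha,\beta\le\mu$ are nonzero and $\tau_\#\alpha=\tau_\#\beta$, then $R_\tau$ carries a nonzero element of $\sub(\alpha,\beta)$.
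\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi$ be a maximal partial transport from $\mu$ to $\mu\otimes\lambda$ along $R_\tau$. Let $\alpha$ be its first remainder, and let $\beta$ be the $S$-marginal of its second. Since $\Phi$ preserves $\tau$, we have $\tau_\#\alpha=\tau_\#\beta$. If $\alpha\ne0$, then (b) and (P2) contradict Lemma~\ref{lem:maximal}. So $\Phi$ is defined almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assume (ii), and write $\pi\in\Pi(\mu,\nu)$ as the law of $(x,F(x,u))$ under $\mu\otimes\lambda$. By transitivity, $T:=F\circ\Phi$ is as required in (iii). Conversely, (iii) gives (ii) on taking $\nu=\mu\otimes\lambda$ and the coupling that appends an independent mark. Also, (ii) implies (i) by (P3).

For the other implications, recall that every $\sigma$-algebra $\mathcal I$ of Borel sets is generated modulo $\mu$ by an $\mathcal I$-measurable function $\tau:S\to[0,1]$, because $L^1(\mu)$ is separable.

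Assume (i). Let $\mathcal I$ consist of the Borel sets $A$ with $\ind_A(x)=\ind_A(y)$ for $\pi$-almost all $(x,y)$, and let $\tau$ generate it. The compositions $\pi^k:=\pi*\dots*\pi$ are diffuse and concentrated on $R_\tau$. The operator $Pg(x):=\int g(y)\,\pi(\mathrm dy\mid x)$ is a contraction of $L^2(\mu)$. Its fixed vectors are the $\mathcal I$-measurable functions, since
\[
\int(g(x)-g(y))^2\diff\pi=2\langle g,g-Pg\rangle .
\]
Let $\alpha=f\mu$ and $\beta=g\mu$ be as in Lemma~\ref{lem:absorb}(b). Then $\mathbb E[f\mid\mathcal I]=\mathbb E[g\mid\mathcal I]$, and the mean ergodic theorem gives
\[
\frac1n\sum_{k=1}^n\int f(x)g(y)\diff\pi^k\to\int\mathbb E[f\mid\mathcal I]^2\diff\mu>0 .
\]
So, for some $k$, the measure $f(x)g(y)\pi^k$ is a nonzero diffuse element of $\sub(\alpha,\beta)$ on $R_\tau$. This proves property (b). The case $\alpha=\beta$ proves property (a), by Lemma~\ref{lem:local}. Hence (ii) holds.

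Finally, assume $(*)$. Let $E:=R\cap R^{-1}$, and let $\tau$ generate $E^*$ modulo $\mu$. Then $E\subseteq R_\tau$. Measures $\alpha,\beta\le\mu$ with $\tau_\#\alpha=\tau_\#\beta$ agree on $E^*$, so property (b) follows from Lemma~\ref{lem:separate}.

For property (a), suppose that an $R_\tau$-thin set has positive measure. By Lusin's theorem, it contains a compact set $A$ of positive measure on which $\tau$ is continuous. Then $G:=R_0\cap R_\tau$ is a closed preorder on $A$, and $A$ is $G$-thin. The pairs provided by $(*)$ lie in $R_0\cap E\subseteq G$, so the Borel antichains of $G$ are null. This contradicts Lemma~\ref{lem:closed}. Thus Lemma~\ref{lem:absorb} applies.
\end{proof}

\subsection{Equivalence relations}\label{sub:equiv}

On a thin set, the role of diffuseness is played by the freedom to send light points to heavy ones. The proof below is the classical argument that a bounded Radon--Nikodym cocycle yields an invariant measure.

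\begin{lemma}\label{lem:typeIII}
Let $\alpha\ne0$ be carried by an $E$-thin set $A$ and have no semifinite part. For every $\delta>0$, there is a partial transport from $\alpha$ to $\delta\alpha$ along $E\cap(A\times A)$ with positive mass.
\end{lemma}

\begin{proof}
By the Feldman--Moore theorem \cite{KechrisMiller}, the relation $E$ on $A$ is the orbit relation of a countable group $\{g_i\}$ of Borel automorphisms. The measure $\gamma:=\sum_i2^{-i}(g_i)_\#\alpha$ is quasi-invariant, and $\alpha\ll\gamma$. After deleting the set where $\mathrm d\alpha/\mathrm d\gamma=0$, we may assume that $\alpha$ is quasi-invariant for $E$ on $A$. After deleting a further null set, there is a positive Borel function $\rho$ on $E\cap(A\times A)$ with
\[
\rho(z,x)=\rho(z,y)\rho(y,x),\qquad\alpha(\theta B)=\int_B\rho(\theta x,x)\diff\alpha(x)
\]
for all Borel injections $\theta:B\to A$ with graph in $E$; see \cite[Section~8]{KechrisMiller}.

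Let $h(x)$ be the supremum of $\rho(y,x)$ over all $y\in A$ equivalent to $x$. Then $h\ge1$ and $h(x)=h(y)\rho(y,x)$. If $h\le1/\delta$ almost everywhere, then $h\alpha$ is a finite invariant measure, which is excluded. So, for some $i$, we have $g_ix\in A$ and $\rho(g_ix,x)>1/\delta$ on a set of positive measure. The restriction of $g_i$ to this set is the required partial transport.
\end{proof}

\begin{lemma}\label{lem:unused}
Suppose either that $\alpha$ is $E$-diffuse and $\beta$ is a measure on $\hat S$, or that $\alpha$ has no semifinite part and $\alpha,\beta$ are carried by a thin set. Then every maximal partial transport $T$ from $\alpha$ to $\beta$ along $E$ satisfies
\[
|\alpha_T|=\max_{A\in E^*}(\alpha(A)-\beta(A)).
\]
\end{lemma}

\begin{proof}
We claim that $E$ carries no nonzero element of $\sub(\alpha_T,\beta_T)$. In the first case, this is Lemma~\ref{lem:maximal}. In the second case, such an element would charge the graph of a Borel map $g$ contained in $E$, by the Lusin--Novikov theorem. Then $g_\#(\alpha_T|_B)\le n\beta_T$ for some integer $n$ and some thin set $B$ with $\alpha_T(B)>0$. Apply Lemma~\ref{lem:typeIII} to $\alpha_T|_B$ with $\delta=1/n$, and compose the resulting map with $g$. This contradicts maximality, and proves the claim.

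For $A\in E^*$ we have $\alpha(A)-\beta(A)=\alpha_T(A)-\beta_T(A)\le|\alpha_T|$. Equality holds for the set $C$ that Lemma~\ref{lem:separate} provides for $\alpha_T$ and $\beta_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}, except the necessity in \textnormal{(b)}]
The left side of \eqref{eq:strong} is at most the cost of any coupling. In (a), and in (b) when there is no semifinite part, $\mu$ is nonatomic. So a maximal partial transport from $\mu$ to $\nu$ along $E$ extends to a Monge map, and Lemma~\ref{lem:unused} gives \eqref{eq:strong}.

Next, let $\mu$ and $\nu$ be $E$-diffuse and agree on $E^*$. Applying \eqref{eq:strong} to the target $\nu\otimes\lambda$ and using (P3), we obtain a Monge map $T$ from $\mu$ to $\nu$ along $E$ such that the conditional laws of $x$ given $Tx$ are nonatomic. Identify $S$ with a Borel subset of $[0,1]$, and let $V(x)$ be the conditional distribution function given $Tx$, evaluated at $x$. Then $(T,V)$ is an isomorphism modulo null sets from $\mu$ to $\nu\otimes\lambda$ along $E$. In the same way, there is one from $\nu$ to $\nu\otimes\lambda$. Composing the first with the inverse of the second completes (a).

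For (c), note that the restrictions of $\mu$ and $\nu$ to $S\setminus A_0$ are $E$-diffuse. Suppose that the stated conditions hold. By Lemma~\ref{lem:unused}, a partial transport $T$ along $E$ sends all of $\mu|_{A_0}$ into $\nu|_{A_0}$. The measures $\mu|_{S\setminus A_0}$ and $\nu-T_\#(\mu|_{A_0})$ then agree on $E^*$, and a second application of Lemma~\ref{lem:unused} completes the map.

Conversely, suppose that $T$ exists. Then $\mu=\nu$ on $E^*$. The image of $\{x\in A_0:(x,Tx)\in E\}$ under $T$ is analytic and meets each class in a countable set. So it lies in $A_0$ up to a $\nu$-null set. Hence $T_\#(\mu|_{A_0})\le\nu|_{A_0}$, which gives the stated inequality.
\end{proof}

\section{Proof of the Negative Parts}\label{sec:negative}

In this section we construct targets witnessing the three remaining necessity statements. We then give two examples which show the limits of the theorems.

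\begin{proof}[Necessity in Theorem~\ref{thm:cost}(b), and \textnormal{(ii)}$\Rightarrow$\textnormal{(i)} in Theorem~\ref{thm:value}]
We have $K_c(\mu,\mu\otimes\lambda)=0$. If the Monge value is also zero, then for each $\eta>0$ there is a pair $(T,U)$ with law $\mu\otimes\lambda$ and $\int c(x,Tx)\diff\mu<\eta$. The map $T$ preserves $\mu$, so $\int c(x,T^kx)\diff\mu\le k\eta$ by the triangle inequality.

Let $A$ be $\{c<\eps\}$-thin. By (P3), the law of $(x,T^kx)$ is diffuse for $k\ge1$, so it vanishes on $\{c<\eps\}\cap(A\times A)$. Markov's inequality gives $\mu(A\cap T^{-k}A)\le k\eta/\eps$. By Bonferroni's inequality,
\[
1\ge\mu\Big(\bigcup_{i=0}^{n-1}T^{-i}A\Big)\ge n\mu(A)-n^3\eta/\eps .
\]
Letting $\eta\to0$ and then $n\to\infty$, we get $\mu(A)=0$.
\end{proof}

\begin{proof}[Proof of \textnormal{(iv)}$\Rightarrow$\textnormal{(iii)} in Theorem~\ref{thm:value}]
Write $\le$ for the order. Since $S$ is uncountable, it carries a nonatomic target, so (iv) forces $\mu$ to be nonatomic. If (iii) fails, there is a compact antichain $A$ with $a:=\mu(A)>0$. Choose $x_0\in A$ and put
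\[
\nu:=\mu|_{S\setminus A}+\tfrac12\mu|_A+\tfrac a2\delta_{x_0}.
\]
Leaving the common mass in place shows that $K_R(\mu,\nu)\le a/2$.

The set $L:=\{x:x\le y\text{ for some }y\in A\}$ is closed, and $\nu(L)=\mu(L)$. Let $T_\#\mu=\nu$. If $x\le Tx\in L$, then $x\in L$. If in addition $x\in A$, then $Tx=x$, because $A$ is an antichain and the order is antisymmetric. The set $F$ of fixed points in $A\setminus\{x_0\}$ satisfies $\mu(F)\le\nu(F)=\mu(F)/2$, so it is null. Thus
\[
\mu\{x:x\le Tx\in L\}\le\mu(L)-a,\qquad\mu\{x:Tx\in L\}=\mu(L).
\]
This gives $M_R(\mu,\nu)\ge a$, contradicting (iv).
\end{proof}

\begin{proof}[Necessity in Theorem~\ref{thm:equiv}(b)]
Suppose that $\mu$ has a semifinite part. If $\mu$ has an atom, then no map sends it to a nonatomic target. So assume that $\mu$ is nonatomic, in which case every class is null.

The invariant measure on the thin set extends to a $\sigma$-finite $E$-invariant measure $m$ on $S$ \cite[Proposition~3.2]{DJK}. Saturations of $m$-null sets are $m$-null. Hence some $C\in E^*$ carries $m$ and satisfies $\mu|_C=fm$, where $f$ is not almost everywhere zero. Choose $\eta>0$ with $m\{f>\eta\}>0$, and any point $x_0$. Put
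\[
\nu:=\min(f,\eta)\,m+r\delta_{x_0},
\]
where $r$ makes the total mass one. Then $K_E(\mu,\nu)\le r$.

Let $T_\#\mu=\nu$. Almost every $x$ with $(x,Tx)\in E$ has $Tx\ne x_0$, and hence lies in $C$. The set of such $x$ with $f(x)>\eta$ is a countable union of Borel sets $B$ on which $T$ is injective. For each of them,
\[
\int_Bf\diff m=\mu(B)\le\nu(TB)\le\eta\,m(TB)=\eta\,m(B).
\]
Since $m\{f>\eta\}<\infty$, this forces $m(B)=0$. Therefore
\[
1-M_E(\mu,\nu)\le\int_{\{f\le\eta\}}f\diff m<\int\min(f,\eta)\diff m=1-r .
\]
So $M_E(\mu,\nu)>K_E(\mu,\nu)$, and \eqref{eq:strong} fails.
\end{proof}

\begin{example}[fair coins]\label{ex:fair}
Let $\mu$ be the law of independent fair bits $x_0,x_1,\dots$. Let $\nu$ be the same law, except that the bit at $0$ equals one with probability $2/3$. The Kantorovich value is zero and attained for each of the three relations below, but the Monge problems behave differently.

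For \textit{pointwise domination}, the Monge value is zero by Example~\ref{ex:Ising} and Theorem~\ref{thm:value}, but it is not attained. Indeed, a Monge map with $Tx\ge x$ must fix every bit after the first, since these bits have equal means under $\mu$ and $\nu$. Given those bits, the first bit of $Tx$ would then equal one with probability $1/2$ or $1$, rather than $2/3$.

For \textit{eventual equality}, the Monge value is at least $1/3$. Indeed, suppose that a Monge map $T$ flips a fixed finite set of bits on $B$, and that $TB\subseteq\{y_0=0\}$. Then $\mu(B)\le\nu(TB)=\frac23\mu(B)$, so $B$ is null. Hence almost every $x$ with $(Tx)_0=0$ is unrelated to $Tx$.

For \textit{eventual domination}, the Monge value is zero and attained, by Example~\ref{ex:Ising} and Theorem~\ref{thm:exact}.
\end{example}

\begin{example}[biased coins]
Let $E$ be eventual equality on $\{0,1\}^{\N}$, and let $\mu$ be the law of i.i.d.\ bits with mean $p\in(0,1)\setminus\{1/2\}$. This measure is quasi-invariant and ergodic, and it has no equivalent $\sigma$-finite invariant measure \cite{Moore}. So it has no semifinite part, and \eqref{eq:strong} holds for every $\nu\in\Prob(S)$. In particular, every probability measure $\nu\ll\mu$ is obtained from $\mu$ by deterministically changing finitely many bits, in contrast with the fair case. Yet the whole space is $E$-thin. Thus, for general Borel preorders, the marks in Theorem~\ref{thm:value}(ii) cannot be omitted.
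\end{example}

\end{document}
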